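\documentclass[12pt]{article}
\usepackage{times}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mean}{\mathfrak{m}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\width}{width}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Compressing Empirical Measures in Infinite Dimensions:\\ $d+1$ Points Are as Good as $d$ Continuous Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An empirical measure can be compressed by keeping a few weighted data points or by computing a few real valued statistics. We show that, in every reproducing kernel Hilbert space, the worst case error of the first approach is at most that of the second. If some continuous, possibly nonlinear, map from weighted data to $\R^d$ determines the mean embedding up to an error $\varepsilon$, then $d+1$ weighted data points attain the error $\varepsilon$. Neither the number of points nor the constant can be improved. The result follows from a Carath\'eodory theorem for continuous maps: every probability vector is a mixture of probability vectors with at most $d+1$ atoms on which the map takes a single value. We also prove a metric stability theorem. If all simplices spanned by $d+2$ data points have width at most $w$, then $d+1$ points attain the error $O(w\sqrt{\log d})$, and $O(w\log d)$ in any normed space. An unbiased divide-and-conquer algorithm with $O(nd)$ kernel evaluations comes within a factor $3/2$ of the optimal worst case error. We end with examples in which the main bound is attained.
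\end{abstract}

\tableofcontents

\section{Introduction}
A large sample is expensive to carry through a statistical analysis, and it is natural to replace its empirical measure by something smaller. One can keep a few data points and give them weights, which yields a \textit{coreset}. Alternatively, one can keep a few statistics, such as moments, random features, the parameters of a fitted model or the output of a neural encoder. The second option appears to be far more flexible. This paper asks whether that flexibility buys any accuracy.

Let us introduce the objects involved. We have data $x_1,\ldots,x_n$ and a kernel $k$ with reproducing kernel Hilbert space (RKHS) $\cH$ and feature map $\phi(x)=k(x,\cdot)$. Let $\Delta\subset\R^n$ be the simplex of probability vectors and, for $a\in\R^n$, let
\[
\mean(a)=\sum_{i=1}^n a_i\phi(x_i).
\]
Uniform weights give the empirical mean embedding $\mean_n$, and $\mean(\Delta)$ is the empirical convex set $C_n$. We write $\Delta^{(d)}$ for the probability vectors with at most $d+1$ atoms. The error that $d+1$ points can guarantee, whatever the weights of the data, is
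\[
\sigma_d=\sup_{p\in\Delta}\,\min\bigl\{\|\mean(q)-\mean(p)\| : q\in\Delta^{(d)},\ \supp q\subset\supp p\bigr\}.
\]

When $\cH$ has dimension $d$, Carath\'eodory's theorem says that $\sigma_d=0$. Gr\"unew\"alder \cite{GRU22} studies compression in this finite dimensional setting and points to a parallel with sufficient statistics. For infinite dimensional $\cH$ he bounds the error of $d+1$ points by the distance of the convex set from a $d$-dimensional linear subspace \cite[Sec.1.7]{GRU22}. Our aim is to find out what remains of Carath\'eodory's theorem, with the same number of points, when there is no such subspace.

\subsection{Replacing a summary by $d+1$ points}
By a \textit{$d$-dimensional summary} we mean a continuous map $F$ from $\Delta$ to $\R^d$ or, more generally, to a space $Y$ of dimension at most $d$. The best accuracy that summaries can reach is
\[
\delta_d=\inf_{F,D}\,\sup_{q\in\Delta}\|\mean(q)-D(F(q))\|,
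\]
where the decoder $D:Y\to\cH$ is arbitrary. Some condition like continuity of $F$ is needed, since the digits of one real number can store all of $q$. Our main result on compression (Theorem \ref{thm:compress}) is that, for every kernel and every data set,
\begin{equation}\label{eq:main}
\sigma_d\le\delta_d .
\end{equation}
Read from right to left, this turns any lower bound for weighted coresets into the same lower bound for all continuous summaries. For orthonormal features \eqref{eq:main} is an equality, and the bound based on linear subspaces is larger by a factor of at least $\sqrt{d+1}$ (Section \ref{sec:example}).

The usual proof of Carath\'eodory's theorem moves from $p$ to $\Delta^{(d)}$ along a level set of $F$. This fails for nonlinear $F$: if $F(q)$ is the distance from $q$ to $p$, then the level set through $p$ is a single point. The remedy is to use another level set. We show in Theorem \ref{thm:top} that for every $p$ there is a value $y$ with
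\begin{equation}\label{eq:top}
p\in\ch\bigl(F^{-1}(y)\cap\Delta^{(d)}\bigr),
\end{equation}
where $\ch$ is the convex hull. For affine $F$ this forces $y=F(p)$, and we recover the classical theorem. In general, \eqref{eq:top} provides a random coreset with mean $p$ whose outcomes cannot be told apart by $F$. The proof uses a fixed point of the linear maximization step that underlies kernel herding and the conditional gradient method.

\subsection{Assumptions on the width of simplices}
The hypothesis of Carath\'eodory's theorem can also be stated locally: any $d+2$ of the features span a simplex of width zero. Let $w_d$ be the largest width of such a simplex. Theorem \ref{thm:width} shows that the conclusion is stable under this hypothesis. There is an absolute constant $c$ such that
\begin{equation}\label{eq:width}
\sigma_d\le c\sqrt{\log(d+2)}\,w_d,
\end{equation}
and in any normed space $\sigma_d\le c\log(d+2)\,w_d$. As a consequence, $\sigma_d^2$ is controlled by the $(d+1)$-th eigenvalue of covariance operators (Corollary \ref{cor:cov}). Either of the bounds \eqref{eq:main} and \eqref{eq:width} can be much smaller than the other. We do not know whether the logarithmic factors are necessary.

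\subsection{Implications for algorithms}
The standard compression algorithms start with a computation of order $n^2$. Divide-and-conquer schemes that avoid it are proposed in \cite[Sec.4.1.1, 4.2.2]{GRU22}, and their analysis is left open because the bias of the individual compressions could not be controlled. In a Hilbert space the bias can be removed without any increase in the worst case error. This gives an algorithm that needs at most $8n(d+1)$ kernel evaluations and returns $d+1$ points with root mean square error at most $(3/2)\sigma_d$ (Theorem \ref{thm:alg}). It therefore competes with every summary without knowing any of them. The number of its subproblems is linear in $n$, but their size is exponential in $d$.

\subsection{Literature}
Compression through Carath\'eodory's theorem is well established \cite{MAA19,HAY22}; see \cite{HAY26,NEU26} for recent work on quadrature with positive weights. The usual argument matches the integrals of $d$ test functions, which is a linear summary. The closest predecessors of \eqref{eq:main} are of this type. They are the bound in \cite{GRU22}, the bounds in terms of spectral tails in \cite{HAY22}, and Novak's theorem that quadrature errors are at most twice the Kolmogorov width in the supremum norm \cite{NOV86}.

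Sampling and discrepancy theory lead to approximate Carath\'eodory theorems and to kernel coresets \cite{ADI20,DAD18,REI22,PHIL20,DWI24}. These give good rates for many specific norms and kernels. Our purpose is different, namely a comparison that holds for every data set and loses nothing in the number of points.

The quantity $\delta_d$ is a nonlinear width in the sense of Alexandrov \cite{TIK90}, and it is at most the manifold width of DeVore, Howard and Micchelli \cite{DEV89}. Such widths usually serve as lower bounds for continuous approximation methods, whereas they give an upper bound here. Radon's theorem and the central point theorem have known versions for continuous maps \cite{BAJ79,KAR12}. Karasev's theorem \cite{KAR12} is the closest topological result that we know of, and our argument recovers it (Remark \ref{rem:karasev}). For $n=d+2$, statement \eqref{eq:top} is in essence the classical lower bound on the width of a ball \cite[App.1]{GRO83}. We have not found the general statement in the literature.

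The proof of \eqref{eq:width} borrows double sampling from the theory of $\varepsilon$-nets \cite{HAU87} and random linear objectives from discrepancy theory \cite{ELD18}. The dichotomy in Lemma \ref{lem:dominate} is a variant of Vershynin's duality theorem for coordinate sections \cite[Thm.1.4]{VER05}. Lemma \ref{lem:unbiased} adapts an idea of Wegmann \cite{WEG80} about Cassels' measure of non-convexity \cite{CAS75}. That unbiased errors add in squares along a merge tree is also the basis of \cite{SHE22}.

\subsection{Preliminaries}
The data are fixed throughout, and expectations refer to the randomness of the compression. On $\R^n$ we write $a\cdot b$ for the inner product, $|a|_1,|a|_2,|a|_\infty$ for the usual norms and $|a|$ for the vector of absolute values. Inequalities between vectors hold coordinatewise. For a polytope $Q$ let $Q^{(d)}$ be the union of its faces of dimension at most $d$. This is a compact set, and the notation agrees with $\Delta^{(d)}$.

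\paragraph{Dimension.} A compact metric space $Y$ has dimension at most $d$ if it has finite open covers by sets of arbitrarily small diameter such that no point lies in more than $d+1$ of the sets. Compact subsets of $\R^d$ and finite $d$-dimensional simplicial complexes have this property. A $d$-dimensional summary of a compact convex set is a continuous map from that set to such a space.

\paragraph{Width.} Let $S$ be a set of at least two indices. If the features $\phi(x_i)$, $i\in S$, are affinely dependent, let $\width(S)=0$. Otherwise, $\width(S)$ is the smallest width of their convex hull within its affine hull. This is the inradius of the difference body of the simplex, so in both cases
\begin{equation}\label{eq:radon}
\width(S)=\min\{\|\mean(\mu-\nu)\| : \mu,\nu\in\Delta\text{ have disjoint supports in }S\}.
\end{equation}
We let $w_d=\max_{|S|=d+2}\width(S)$, and $w_d=0$ if $n\le d+1$. The definitions of $\sigma_d,\delta_d$ and $w_d$ also make sense when $\phi$ takes values in a normed space.

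\paragraph{Shattering.} A set $Z\subset\{1,\ldots,L\}^I$ \textit{shatters} $T\subset I$ if there are integers $h_i$ such that every subset of $T$ has the form $\{i\in T:z_i>h_i\}$ with $z\in Z$. If $Z$ shatters no set of size $m$, then
\begin{equation}\label{eq:sauer}
|Z|\le\sum_{j<m}\binom{|I|}{j}(L-1)^j
\end{equation}
by a theorem of Haussler and Long \cite{HAU95}; see also \cite[Cor.2.6]{VER05}. For $L=2$ this is Sauer's lemma for families of sets, and the bound is then at most $(e|I|/m)^m$ when $m\le|I|$.

We also use Kakutani's fixed point theorem, the minimax theorem for bilinear functions on compact convex sets, and the Borsuk--Ulam theorem, which says that an odd continuous map from the sphere of $\R^m$ to $\R^{m-1}$ has a zero.

\section{Carath\'eodory's theorem for continuous summaries}
\subsection{A fixed point on a low dimensional face}
Conditional gradient methods attach a direction to the current iterate and maximize the corresponding linear function. The next lemma shows that this step has a sparse fixed point when the direction depends on the iterate only through a summary.

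\begin{lemma}\label{lem:fixed}
Let $Q\subset\R^n$ be a polytope, $F:Q\to Y$ a $d$-dimensional summary and $g:Y\to\R^n$ a continuous map. There exists $q\in Q^{(d)}$ such that
\[
g(F(q))\cdot(q-p)\ge0\quad\text{for all }p\in Q.
\]
\end{lemma}
\begin{proof}
\textbf{(a)} We first bring $g$ into general position. Fix $\eta>0$ and cover $Y$ by non-empty open sets $U_1,\ldots,U_m$ such that each $g(U_j)$ has diameter below $\eta$ and no point lies in more than $d+1$ of the sets. Let $\theta_1,\ldots,\theta_m$ be a continuous partition of unity with $\theta_j=0$ outside $U_j$. Choose $u_j\in\R^n$ within distance $\eta$ of a point of $g(U_j)$. Then $g_\eta=\sum_j\theta_ju_j$ is uniformly within $2\eta$ of $g$.

For a face $G$ of $Q$ of dimension $d+1$, let $\pi_G$ be the orthogonal projection onto the $(d+1)$-dimensional subspace parallel to $G$. For almost every choice of $u_1,\ldots,u_m$, any $d+1$ or fewer of the vectors $\pi_Gu_j$ are linearly independent. There are finitely many faces, so we can assume this for all $G$. Each value $g_\eta(y)$ is a convex combination of at most $d+1$ of the $u_j$. Hence $\pi_Gg_\eta(y)\ne0$, which means that $p\mapsto g_\eta(y)\cdot p$ is not constant on $G$. The face $M(y)$ of $Q$ on which this linear function is maximal thus contains no face of dimension $d+1$, and $M(y)\subset Q^{(d)}$.

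\textbf{(b)} The set valued map $q\mapsto M(F(q))$ has non-empty convex values and a closed graph. By Kakutani's theorem there is a point $q_\eta\in M(F(q_\eta))$. It lies in $Q^{(d)}$ and satisfies $g_\eta(F(q_\eta))\cdot(q_\eta-p)\ge0$ for all $p\in Q$. Any limit point of $q_\eta$ as $\eta\to0$ has the required properties.
\end{proof}

\subsection{Locating $p$ within the convex hull of a level set}
\begin{theorem}\label{thm:top}
Let $Q\subset\R^n$ be a polytope and $F:Q\to Y$ a $d$-dimensional summary. For every $p\in Q$ there exists $y\in Y$ such that
\[
p\in\ch\bigl(F^{-1}(y)\cap Q^{(d)}\bigr).
\]
\end{theorem}
\begin{proof}
Let $A_y=F^{-1}(y)\cap Q^{(d)}$ and assume that $p\notin\ch A_y$ for all $y$. Since $\ch A_y$ is compact, there is a vector $u_y$ with $u_y\cdot(q-p)<0$ for all $q\in A_y$. If $A_y$ is empty we take $u_y=0$. The set
\[
O_y=Y\setminus F\bigl(\{q\in Q^{(d)}:u_y\cdot(q-p)\ge0\}\bigr)
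\]
contains $y$, and it is open because its complement is the image of a compact set. Choose a finite subcover $O_{y_1},\ldots,O_{y_m}$ and a continuous partition of unity with $\theta_j=0$ outside $O_{y_j}$. Let $g=\sum_j\theta_ju_{y_j}$.

If $q\in Q^{(d)}$ and $\theta_j(F(q))>0$, then $F(q)\in O_{y_j}$ and therefore $u_{y_j}\cdot(q-p)<0$. It follows that $g(F(q))\cdot(q-p)<0$ for every $q\in Q^{(d)}$. This contradicts Lemma \ref{lem:fixed}.
\end{proof}

\begin{remark}\label{rem:karasev}
One can also let $A_y$ be the set of barycenters of those faces of dimension at most $d$ whose image contains $y$. The complement of $O_y$ is then the union of the images of those such faces whose barycenter $b$ has $u_y\cdot(b-p)\ge0$. The contradiction persists because a linear function that is maximal at $q$ is constant on the smallest face containing $q$. Now take $Q=\Delta$ and uniform $p$. A set of fewer than $n/(d+1)$ indices has mass below $1/(d+1)$, so it misses one of the faces in the resulting mixture. Hence $y$ stays in the image of $F$ after any such set is deleted. This is the topological central point theorem \cite{KAR12}.
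\end{remark}

\subsection{Compressing $\mean_n$}
\begin{theorem}\label{thm:compress}
Let $F:\Delta\to Y$ be a $d$-dimensional summary and $p\in\Delta$. There is a random vector $\hat q\in\Delta^{(d)}$ with $E\hat q=p$, whose law depends only on $F$ and $p$, with the following property. If a kernel $k$ and a map $D:Y\to\cH$ satisfy
\[
\|\mean(q)-D(F(q))\|\le\varepsilon\quad\text{for all }q\in\Delta^{(d)},
\]
then
\[
E\|\mean(\hat q)-\mean(p)\|^2\le\varepsilon^2\qquad\text{and}\qquad\|\mean(\hat q)-\mean(p)\|\le2\varepsilon\ \text{ for every outcome.}
\]
In particular, $\sigma_d\le\delta_d$. For features in a normed space the second inequality still holds, and $\sigma_d\le2\delta_d$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:top} gives a random vector $\hat q$ with finitely many values in $\Delta^{(d)}$ such that $E\hat q=p$ and $F(\hat q)=y$ is constant. Since $\hat q\ge0$, its support lies in that of $p$. With $z=D(y)$ we have $\|\mean(\hat q)-z\|\le\varepsilon$. By convexity also $\|\mean(p)-z\|\le\varepsilon$, and the second inequality follows. In a Hilbert space,
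\[
E\|\mean(\hat q)-\mean(p)\|^2=E\|\mean(\hat q)-z\|^2-\|\mean(p)-z\|^2\le\varepsilon^2,
\]
so some outcome has error at most $\varepsilon$. Taking the infimum over $F$ and $D$ gives the bounds on $\sigma_d$.
\end{proof}

Notice that the decoder only has to be accurate on data sets of $d+1$ points. Also, the same coreset serves all kernels for which $F$ is approximately sufficient. Simultaneous compression of several embeddings, as in \cite[Sec.3.4]{GRU22}, therefore needs no further argument once they share a summary.

For an i.i.d.\ sample with population mean embedding $\mean$, we obtain $d+1$ points whose distance from $\mean$ is at most $\|\mean_n-\mean\|+\delta_d$. The statistical rate is thus preserved once $\delta_d$ is of order $n^{-1/2}$. No ball around $\mean_n$ in $C_n$ and no assumption on a density is needed.

\section{Compression when all simplices are thin}\label{sec:width}
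In this section $\phi$ takes values in a normed space. By \eqref{eq:radon}, one atom can be removed from a probability vector with more than $d+1$ atoms at a cost of at most $w_d$. We will show that a fixed fraction of the excess atoms can be removed at a cost of order $w_d$, however small the excess is compared to $d$.

We say that $G\subset\R^n$ \textit{covers} a set of indices $T$ at scale $\tau>0$ if the projection of $G$ onto the coordinates in $T$ contains $[-\tau,\tau]^T$. Let $L=2^9$ and $B=16L^2$. We make no attempt to optimize constants.

\subsection{Two counting arguments}
\begin{lemma}\label{lem:net}
Let $\cF\subset\R^n$, $\gamma\ge0$ and $M\ge2$. Assume that every set of $M$ indices has a partition into non-empty sets $T,T'$ such that $\min_Tf\le\max_{T'}f+\gamma$ for all $f\in\cF$. For every $p\in\Delta$ and $\theta\in(0,1)$ there is a non-empty set $R\subset\supp p$ with $|R|\le14M/\theta^2$ such that
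\[
p\{i:f_i>\max\nolimits_Rf+\gamma\}\le\theta\quad\text{for all }f\in\cF.
\]
\end{lemma}
\begin{proof}
Assume the contrary. Let $\lambda=\lceil6/\theta^2\rceil$ and draw $u=2M(\lambda+1)$ indices $i_1,\ldots,i_u$ independently from $p$. Call a set $J$ of $2M$ positions \textit{separated} if $\min_{j\in J}f_{i_j}>\max_{j\notin J}f_{i_j}+\gamma$ for some $f\in\cF$. There are $2M\lambda\le14M/\theta^2$ draws outside $J$. Conditioning on them shows that $J$ is separated with probability at least $\theta^{2M}$. The expected number of separated sets is therefore at least
\[
\binom{u}{2M}\theta^{2M}\ge\bigl((\lambda+1)\theta\bigr)^{2M}.
\]
The separated sets do not shatter any $M$ positions. Indeed, shattered positions would carry distinct indices, and the part $T$ of their partition cannot be cut out by a separated set. By Sauer's lemma there are at most $(2e(\lambda+1))^M$ separated sets. Hence $(\lambda+1)\theta^2\le2e$, which is false.
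\end{proof}

\begin{lemma}\label{lem:levels}
Let $|S|=4m$, $m\ge1$, and let $G\subset\R^S$ be a symmetric convex set that covers no set of size $m$ at scale $\tau$. There exists $c\in(0,2L\tau]^S$ such that each $g\in G$ satisfies $|g_i|=c_i$ for fewer than $2m$ indices.
\end{lemma}
\begin{proof}
Fix $I\subset S$ with $|I|=2m$ and signs $\epsilon\in\{-1,1\}^I$. Let $Z$ consist of those $z\in\{1,\ldots,L\}^I$ for which some $g\in G$ has $g_i=2\tau\epsilon_iz_i$ on $I$.

Assume that $Z$ shatters $T$. Take the elements of $G$ that belong to a subset of $T$ and to its complement, and form half their difference. In this way we find, for every $\xi\in\{-1,1\}^T$, an element $g\in G$ with $\xi_ig_i\ge\tau$ on $T$. The convex hull of these elements has support function at least $\tau|\cdot|_1$ on $\R^T$, so it covers $T$ at scale $\tau$. Hence $|T|<m$, and \eqref{eq:sauer} gives $|Z|\le4^mL^m$.

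Let $c=2\tau z$ with $z$ uniform on $\{1,\ldots,L\}^S$. The restriction of $z$ to $I$ lies in $Z$ with probability at most $(4/L)^m$. There are at most $64^m$ pairs $(I,\epsilon)$, and $(256/L)^m<1$.
\end{proof}

\subsection{Vectors that vanish on a small set}
\begin{lemma}\label{lem:dominate}
Let $G\subset\R^n$ be compact, symmetric and convex, and assume that it covers no set of size $m\ge1$ at scale $\tau$. Every set $S$ of $4m$ indices has a subset $T$ of size $m$ such that
\[
\sum_{i\in T}(|g_i|+\tau)\le B\sum_{i\in S\setminus T}(|g_i|+\tau)\quad\text{for all }g\in G.
\]
\end{lemma}
\begin{proof}
We can replace $G$ by its projection onto $\R^S$. Let $h(b)=\max_{g\in G}b\cdot g$ and
\[
G'=\{b\in\R^S:|b|_\infty\le2L,\ h(b)\le Bm\tau\}.
\]
\textbf{(a)} We claim that $G'$ covers a set of size $m$ at scale $1$. Otherwise, Lemma \ref{lem:levels} provides $c\in(0,2L\tau]^S$ for $G$ and $c'\in(0,2L]^S$ for $G'$. Let $(b,g)$ be a saddle point of $b\cdot(c-g)$, where $b$ maximizes over the box $|b|\le c'$ and $g$ minimizes over $G$. The value $b\cdot c-h(b)$ is non-negative because $0$ lies in the box. Hence $h(b)\le b\cdot c\le Bm\tau$ and $b\in G'$. By optimality of $b$, each of the $4m$ indices satisfies $g_i=c_i$ or $|b_i|=c'_i$. But each of these alternatives occurs fewer than $2m$ times.

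\textbf{(b)} Let $T$ be the set found in (a). Given $g\in G$, choose $b\in G'$ that equals the sign of $g$ on $T$. Then
\[
\sum_{i\in T}|g_i|=b\cdot g-\sum_{i\in S\setminus T}b_ig_i\le Bm\tau+2L\sum_{i\in S\setminus T}|g_i|.
\]
The claim follows by adding $m\tau$ and using $|S\setminus T|=3m$.
\end{proof}

\begin{proposition}\label{prop:vanish}
There is an absolute constant $A\in\mathbb N$ with the following property. For $G$, $m$ and $\tau$ as in Lemma \ref{lem:dominate} and any $p\in\Delta$, there is a set $R$ of at most $Am$ indices such that $p\cdot|g|\le A\tau$ for all $g\in G$ that vanish on $R$.
\end{proposition}
\begin{proof}
Let $\cF=\ch\{|g|+\tau\mathbf 1:g\in G\}$. This is a compact convex set of strictly positive vectors. For non-negative vectors we write $p\preceq q$ if $p\cdot f\le q\cdot f$ for all $f\in\cF$. By Lemma \ref{lem:dominate}, every set $S$ of size $4m$ has a subset $T$ of size $m$ with
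\begin{equation}\label{eq:dom}
\sum_{i\in T}f_i\le B\sum_{i\in S\setminus T}f_i\quad\text{for all }f\in\cF.
\end{equation}
Let $B'=e^{12B}$, $\theta=1/(2B')$ and $N=\lceil56m/\theta^2\rceil$.

\textbf{(a)} If $q\ge0$ has at most $2N$ atoms, then $q\preceq q'$ for some $q'$ with at most $N$ atoms and $|q'|_1\le B'|q|_1$. To see this, assume that $q$ has more than $N$ atoms and let $S$ consist of the $4m$ lightest. Each of them has weight at most $t=2|q|_1/N$, because $N\ge8m$. Delete the atoms in $T$ and add $Bt$ to each atom in $S\setminus T$. By \eqref{eq:dom} the new vector dominates $q$, and the mass has grown by a factor of at most $1+6Bm/N$. At most $2N/m$ such steps are needed.

\textbf{(b)} Inequality \eqref{eq:dom} implies $\min_Tf\le3B\max_{S\setminus T}f$. We apply Lemma \ref{lem:net} to the vectors $\log f$ with $\gamma=\log(3B)$ and $M=4m$. This gives a set $R_0$ of at most $N$ indices with
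\[
p\{f>3B\max\nolimits_{R_0}f\}\le\theta\quad\text{for all }f\in\cF.
\]
Consider the compact convex set of pairs $(p',q)$ such that $0\le p'\le p$, $|p'|_1=1-\theta$, and $q\ge0$ has mass $3B$ and support in $R_0$. For each $f\in\cF$ some pair has $(p'-q)\cdot f\le0$: let $p'$ avoid the exceptional set and put $q$ on a maximizer of $f$ over $R_0$. By the minimax theorem, one pair satisfies $p'\preceq q$.

\textbf{(c)} Let $\kappa$ be the infimum of all $t$ such that every $p\in\Delta$ is dominated by a vector with at most $N$ atoms and mass at most $t$. It is finite, since the entries of all $f\in\cF$ lie in a compact subinterval of $(0,\infty)$. Split $p$ into $p'$ and $p-p'$. We use (b) for the first part, the definition of $\kappa$ for the second part, which has mass $\theta$, and (a) for the sum. This yields
\[
\kappa\le B'(3B+\theta\kappa)=3BB'+\kappa/2 .
\]
So $p\preceq q$ for some $q$ with at most $N$ atoms and mass at most $6BB'+1$. If $g\in G$ vanishes on $R=\supp q$, then $p\cdot|g|+\tau\le\tau|q|_1$. Any integer $A\ge\max\{6BB',57/\theta^2\}$ has the stated property.
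\end{proof}

\subsection{Removing the excess atoms}
We apply Proposition \ref{prop:vanish} to the set of changes of the weights that barely move the mean embedding.

\begin{lemma}\label{lem:remove}
Let $p\in\Delta$ have $d+1+s$ atoms, $s\ge1$. There exists $b\in\R^n$ such that $p+b$ and $p-b$ lie in $\Delta$, $\|\mean(b)\|\le Aw_d$, and one of $p\pm b$ has at least $s/(4A)$ fewer atoms than $p$.
\end{lemma}
\begin{proof}
Discard the indices outside $\supp p$, so that $n=d+1+s$, and let
\[
G=\Bigl\{(a_i/p_i)_{i\le n}:\sum_ia_i=0,\ |a|_1\le2,\ \|\mean(a)\|\le w_d\Bigr\}.
\]
\textbf{(a)} If $|R|\le s-1$, then at least $d+2$ indices lie outside $R$. By \eqref{eq:radon}, some $g\in G$ vanishes on $R$ and has $p\cdot|g|=2$. If $s>A$, Proposition \ref{prop:vanish} with $\tau=1/A$ therefore shows that $G$ covers a set of size $\lfloor(s-1)/A\rfloor$ at scale $1/A$. In any case some $g\in G$ has $|g|_\infty\ge2$, so $G$ covers a single index at that scale. Hence $AG$ covers, at scale $1$, a set $T$ of size $m\ge s/(2A)$.

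\textbf{(b)} Let $\Sigma$ be the boundary of $[-1,1]^T$ with its barycentric triangulation. Lift the vertices to $AG$, choosing opposite lifts for opposite vertices, and extend affinely. This gives an odd continuous map $\gamma:\Sigma\to AG$ such that $\gamma(z)$ equals $z$ on $T$. As $|\gamma(z)|_\infty\ge1$, the odd map $\bar\gamma=\gamma/|\gamma|_\infty$ also takes values in $AG$.

Some value of $\bar\gamma$ has at least $m$ entries of modulus one. This is clear if $m=1$. Assume that it fails for some $m\ge2$. By compactness, the $m$-th largest modulus of $\bar\gamma(z)$ is then bounded by a constant $t<1$. Apply $u\mapsto\operatorname{sign}(u)(|u|-t)_+$ to each entry of $\bar\gamma$. The result is an odd continuous map whose values are non-zero and have at most $m-1$ non-zero entries. Multiply it by an $(m-1)\times n$ matrix in which any $m-1$ columns are independent. We obtain an odd map $\Sigma\to\R^{m-1}$ without zeros, contradicting the Borsuk--Ulam theorem.

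\textbf{(c)} For such a value let $b_i=p_i\bar\gamma_i(z)$. Then $\sum_ib_i=0$, $\|\mean(b)\|\le Aw_d$ and $|b|\le p$, with equality in at least $m$ entries. At least half of these entries have the same sign.
\end{proof}

\begin{theorem}\label{thm:width}
There is an absolute constant $c$ such that $\sigma_d\le c\log(d+2)\,w_d$ for every $d\ge0$ and all features $\phi(x_1),\ldots,\phi(x_n)$ in a normed space. In a Hilbert space, $\sigma_d\le c\sqrt{\log(d+2)}\,w_d$.
\end{theorem}
\begin{proof}
The vector $b$ in Lemma \ref{lem:remove} satisfies $|b|\le p$, so the steps below never enlarge the support.

\textbf{(a)} We first remove the dependence on $n$. Let $N=56(d+2)$ and let $\cF$ consist of the vectors $(\ell(\phi(x_i)))_{i\le n}$, where $\ell$ is a linear functional of norm at most one. By \eqref{eq:radon}, Lemma \ref{lem:net} applies with $M=d+2$, $\gamma=w_d$ and $T=\supp\mu$. Given $p\in\Delta$, we get a set $R\subset\supp p$ with $|R|\le N$ and $p\{f>\max_Rf+w_d\}\le1/2$ for all $f\in\cF$.

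Consider pairs $(p',q)$ of non-negative vectors of mass $1/2$ with $p'\le p$ and $\supp q\subset R$. For each $f\in\cF$ some pair has $(p'-q)\cdot f\le w_d/2$. By the minimax theorem, one pair has $\|\mean(p'-q)\|\le w_d/2$. The remainder $p-p'$ can be compressed to $N$ atoms with error at most $\sigma_{N-1}/2$. The sum of the two compressed parts has at most $2N$ atoms. At most $6A$ applications of Lemma \ref{lem:remove} divide its excess by four, which leaves at most $N$ atoms. Hence
\[
\sigma_{N-1}\le w_d/2+\sigma_{N-1}/2+6A^2w_d .
\]
Since $\sigma_{N-1}$ is finite, $\sigma_{N-1}\le13A^2w_d$.

\textbf{(b)} Starting from $N$ atoms, at most $t=\lceil4A\log N\rceil$ further applications of Lemma \ref{lem:remove} bring the excess below one. This proves $\sigma_d\le(13A^2+tA)w_d$.

\textbf{(c)} In a Hilbert space, choose the sign in each step of (b) by a fair coin, and stop when at most $d+1$ atoms are left. The expected number of steps is at most $2t$. The mean embeddings form a bounded martingale with increments of norm at most $Aw_d$. The expected squared error of these steps is thus at most $2tA^2w_d^2$, and $\sigma_d\le(13A^2+\sqrt{2t}A)w_d$.
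\end{proof}

\subsection{Assumptions on the covariance operator}
For $q\in\Delta$ let $\lambda_1(q)\ge\lambda_2(q)\ge\ldots$ be the eigenvalues of the centered covariance operator on $\cH$ of the measure $\sum_iq_i\delta_{x_i}$.

\begin{corollary}\label{cor:cov}
For every kernel, $w_d^2\le2\pi\max_{q\in\Delta}\lambda_{d+1}(q)$, and hence
\[
\sigma_d^2\le2\pi c^2\log(d+2)\max_{q\in\Delta}\lambda_{d+1}(q).
\]
\end{corollary}
\begin{proof}
Let $|S|=d+2$ and $\width(S)=w_d>0$. Let $V\subset\cH$ be the $(d+1)$-dimensional subspace parallel to this simplex. For $z\in\R^S$ let $Jz$ be the unique $h\in V$ for which $h(x_i)-z_i$ is constant on $S$. The definition of the width gives $w_d\|Jz\|\le2|z|_\infty$.

The little Grothendieck theorem \cite[Sec.5]{PIS12} states that for any linear map $J$ from $(\R^S,|\cdot|_\infty)$ to a Hilbert space there is a probability vector $q$ with $\|Jz\|^2\le(\pi/2)\|J\|^2\sum_iq_iz_i^2$ for all $z$. For $h\in V$ take $z_i=h(x_i)-\sum_jq_jh(x_j)$. Then $Jz=h$, so the variance of $h$ under $q$ is at least $w_d^2\|h\|^2/(2\pi)$. The min-max principle gives $\lambda_{d+1}(q)\ge w_d^2/(2\pi)$.
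\end{proof}

\section{Compression without the full kernel matrix}
\subsection{Removing the bias}
The coreset in Theorem \ref{thm:compress} is unbiased. In a Hilbert space, every bound on $\sigma_d$ can be attained without bias.

\begin{lemma}\label{lem:unbiased}
For every $p\in\Delta$ there is a random vector $\hat q\in\Delta^{(d)}$ with $E\hat q=p$ and $E\|\mean(\hat q)-\mean(p)\|^2\le\sigma_d^2$.
\end{lemma}
\begin{proof}
Let $W(p)$ be the minimum of $E\|\mean(\hat q)\|^2$ over random $\hat q\in\Delta^{(d)}$ with mean $p$. The graph of $W$ is the lower boundary of the compact convex set $\ch\{(q,\|\mean(q)\|^2):q\in\Delta^{(d)}\}$. So the minimum is attained, and $W$ is the supremum of its affine minorants.

Let $\ell$ be such a minorant and let $\psi(q)=\ell(q)-\|\mean(q)\|^2$. Then $\psi\le0$ on $\Delta^{(d)}$. Let $p^*$ maximize $\psi$ over $\Delta$. The derivative of $\psi$ at $p^*$ vanishes along the smallest face that contains $p^*$. Therefore
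\[
\psi(q)=\psi(p^*)-\|\mean(q)-\mean(p^*)\|^2\quad\text{whenever }q\in\Delta,\ \supp q\subset\supp p^*.
\]
Taking for $q$ the best coreset of $p^*$ gives $\psi(p)\le\psi(p^*)\le\sigma_d^2$. Since $\ell$ was arbitrary, $W(p)-\|\mean(p)\|^2\le\sigma_d^2$.
\end{proof}

\subsection{A divide-and-conquer algorithm}
The best unbiased compression of $p$ solves a convex program. Introduce a vector $z_S\ge0$ with support in $S$ for each $S\subset\supp p$ of size at most $d+1$, and, with $0/0=0$,
\begin{equation}\label{eq:program}
\text{minimize }\sum_S\frac{\|\mean(z_S)\|^2}{|z_S|_1}\quad\text{subject to }\sum_Sz_S=p.
\end{equation}
Only the kernel matrix of $\supp p$ enters this program.

\begin{algorithm}[ht]
\caption{(Unbiased compression of $\mean_n$.)}\label{alg}
\smallskip
Input: a set of indices $I$, initially $\{1,\ldots,n\}$, a kernel $k$ and a number $d$.\\
If $|I|\le d+1$, return the uniform weights on $I$.\\
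Split $I$ into $I_1$ and $I_2$ with sizes that differ by at most one.\\
Run the algorithm independently on $I_1$ and $I_2$ to get $q_1$ and $q_2$.\\
Let $p=(|I_1|q_1+|I_2|q_2)/|I|$ and solve \eqref{eq:program}.\\
Return $z_S/|z_S|_1$ with probability $|z_S|_1$.
\smallskip
\end{algorithm}

\begin{theorem}\label{thm:alg}
The output $\hat q$ of Algorithm \ref{alg} has at most $d+1$ atoms and satisfies
\[
E\,\mean(\hat q)=\mean_n,\qquad E\|\mean(\hat q)-\mean_n\|^2\le\tfrac94\sigma_d^2\le\tfrac94\delta_d^2 .
\]
The algorithm uses at most $8n(d+1)$ kernel evaluations. It solves fewer than $2n/(d+1)$ programs, each with at most $4^{d+1}$ vectors $z_S$.
\end{theorem}
\begin{proof}
\textbf{(a)} For the random vector of Lemma \ref{lem:unbiased}, the choice $z_S=E(\hat q\,\mathbf 1\{\supp\hat q=S\})$ is feasible in \eqref{eq:program}. By Jensen's inequality its value is at most $\|\mean(p)\|^2+\sigma_d^2$. So, given $p$, the last step of the algorithm is unbiased and has mean square error at most $\sigma_d^2$.

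\textbf{(b)} By induction every call is unbiased for the uniform weights on its input $I$. Let $v(I)$ be its mean square error and let $\alpha=|I_1|/|I|\in[1/3,2/3]$. The errors of the two recursive calls and of the last step are orthogonal, and hence
\[
v(I)\le\sigma_d^2+\alpha^2v(I_1)+(1-\alpha)^2v(I_2).
\]
As $\alpha^2+(1-\alpha)^2\le5/9$, induction gives $v(I)\le(9/4)\sigma_d^2$.

\textbf{(c)} If $n>d+1$, every terminal call has at least $(d+1)/2$ indices. There are thus fewer than $2n/(d+1)$ other calls. In each of them $p$ has at most $2d+2$ atoms.
\end{proof}

\section{Applications}
\subsection{Subsets with equal weights}
Applying Theorem \ref{thm:top} to another polytope gives ordinary subsamples.

\begin{corollary}
Let $1\le l\le n$ and $k(x_i,x_i)\le1$ for all $i$. There is a random set $I$ of $l$ distinct indices, containing each index with probability $l/n$, such that
\[
E\Bigl\|\frac1l\sum_{i\in I}\phi(x_i)-\mean_n\Bigr\|^2\le\delta_d^2+\frac d{l^2}.
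\]
\end{corollary}
\begin{proof}
Take a summary and a decoder with error at most $\varepsilon>\delta_d$. Apply Theorem \ref{thm:top} to $Q=\Delta\cap[0,1/l]^n$ and the uniform weights. As in Theorem \ref{thm:compress}, we get an unbiased $\hat q\in Q^{(d)}$ with mean square error at most $\varepsilon^2$. At most $d+1$ of its entries lie strictly between $0$ and $1/l$, and no point of $Q$ has exactly one such entry.

Take two such entries and move a random mass with mean zero between them, so that one reaches $0$ or $1/l$. This mass lies in an interval of length at most $1/l$, and two features are at most $2$ apart. The step therefore adds at most $1/l^2$ to the mean square error. After at most $d$ steps we reach a vertex of $Q$. Finally let $\varepsilon\to\delta_d$, using that the laws of $I$ form a compact set.
\end{proof}

Thus, if $\delta_d^2\le1/n$, the rate $n^{-1/2}$ is attained by $\lceil\sqrt{dn}\rceil$ points with equal weights, for $1\le d\le n$, and by $d+1$ points with general weights.

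\subsection{Estimators with a non-convex loss}
Let $\Theta\subset\R^d$ be compact and let the loss $\ell(\theta,x)$ be continuous in $\theta$. Assume that $\sum_iq_i\ell(\theta,x_i)$ has a unique global minimizer $\theta(q)$ for every $q\in\Delta$. By compactness and uniqueness, $q\mapsto\theta(q)$ is continuous, so it is a summary. Theorem \ref{thm:top} writes the empirical measure as a mixture of weighted data sets of $d+1$ points that share a minimizer $y$. Then $y$ also minimizes the mixture of the losses. Each of these small data sets therefore reproduces the estimate from the full sample exactly. No convexity or differentiability is used.

\subsection{Quadrature for general function classes}
One can summarize the integrands instead of the data. The following result replaces the Kolmogorov width in Novak's theorem \cite{NOV86} by the nonlinear width of \cite{DEV89}, with the same constant. We identify functions with their values on the data.

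\begin{proposition}
Let $\cF\subset\R^n$ be compact, symmetric and convex. Let $F:\cF\to Y$ be a $d$-dimensional summary and $D:Y\to\R^n$ a continuous map with $|f-D(F(f))|_\infty\le\varepsilon$ for all $f\in\cF$. For every $p\in\Delta$ there is $q\in\Delta^{(d)}$ with $\sup_{f\in\cF}|(p-q)\cdot f|\le2\varepsilon$.
\end{proposition}
\begin{proof}
For $\eta>0$ let $f_q$ maximize $(p-q)\cdot f-\eta|f|_2^2$ over $\cF$. This is the Euclidean projection of $(p-q)/(2\eta)$ onto $\cF$, so it is continuous in $q$. Apply Lemma \ref{lem:fixed} to the summary $q\mapsto F(f_q)$ and to $g=D$. We get $q\in\Delta^{(d)}$ with $(p-q)\cdot D(F(f_q))\le0$. Since $|p-q|_1\le2$, it follows that $(p-q)\cdot f_q\le2\varepsilon$. Hence $(p-q)\cdot f\le2\varepsilon+\eta|f|_2^2$ for all $f\in\cF$. Let $\eta\to0$ along a sequence on which $q$ converges, and use the symmetry of $\cF$.
\end{proof}

\section{Examples: Sharpness of the bounds}\label{sec:example}
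The number of points in \eqref{eq:main} cannot be reduced, because $d+1\ge2$ affinely independent features have $\delta_d=0<\sigma_{d-1}$. The next proposition shows that the constant is optimal for all $n$ and $d$.

\begin{proposition}
If the features are orthonormal and $n\ge d+1$, then
\[
\sigma_d^2=\delta_d^2=\frac1{d+1}-\frac1n .
\]
Every $d$-dimensional affine subspace has distance at least $\sqrt{d+1}\,\delta_d$ from some feature.
\end{proposition}
\begin{proof}
\textbf{(a)} We identify $\mean(q)$ with $q$. Any $q\in\Delta^{(d)}$ has $\|\mean(q)-\mean_n\|^2=|q|_2^2-1/n\ge1/(d+1)-1/n$. This bounds $\sigma_d^2$ from below.

\textbf{(b)} For the upper bound we use soft thresholding, a standard device for nonlinear widths. Let $t$ be the $(d+1)$-th largest entry of $q$ and let $F(q)=(q-t\mathbf 1)_+$. This map is continuous and its values have at most $d$ non-zero entries, so it is a $d$-dimensional summary. Let $D(y)=y+(1-|y|_1)\mathbf 1/n$. The vector $r=q-F(q)$ has entries in $[0,t]$, and at least $d+1$ of them equal $t$. Hence $|r|_2^2\le t|r|_1\le|r|_1^2/(d+1)$ and
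\[
|q-D(F(q))|_2^2=|r|_2^2-\frac{|r|_1^2}n\le\frac1{d+1}-\frac1n .
\]
Together with (a) and Theorem \ref{thm:compress}, this proves the equalities.

\textbf{(c)} The centered empirical covariance operator has the eigenvalue $1/n$ with multiplicity $n-1$. The mean squared distance of the features from a $d$-dimensional affine subspace is therefore at least $(n-1-d)/n=(d+1)\delta_d^2$.
\end{proof}

\paragraph{Summaries with values in $\R^d$.} The constant is also optimal if we insist on $Y\subset\R^d$. Take the features $e_0,-e_0,te_1,\ldots,te_d$, where $e_0,\ldots,e_d$ are orthonormal. The last $d$ coordinates of $\mean(q)$ form a summary with error one. On the other hand, $\mean(\Delta^{(d)})$ is the boundary of a simplex whose inradius tends to one as $t\to\infty$.

\paragraph{Normed spaces.} For the unit vectors of $(\R^n,|\cdot|_1)$, the decoder $D=0$ gives $\delta_d\le1$. Also $w_d=2$, and the uniform weights show that $\sigma_d\ge2(1-(d+1)/n)$. So the factor two in Theorem \ref{thm:compress} is needed in general normed spaces, and Theorem \ref{thm:width} is optimal up to its constant and logarithm.

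\paragraph{Comparing the two bounds.} For $d+2$ orthonormal features, $\delta_d\le1/(d+1)$, whereas \eqref{eq:radon} gives $w_d\ge2/\sqrt{d+2}$. For the opposite behavior take unit vectors in $\R^{d+1}$ whose convex hull $C_n$ contains the ball of radius $1/2$ around the origin. Corollary \ref{cor:cov} gives $w_d^2\le2\pi/(d+1)$. A triangulation of $C_n$ yields a continuous right inverse of $\mean$, which turns any summary of $\Delta$ into a summary of $C_n$. By Theorem \ref{thm:top}, the origin is a mixture of boundary points of $C_n$ from one level set. This mixture has variance at least $1/4$, and so $\delta_d\ge1/2$.

\end{document}
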